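\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lazy}{\mathrm{LAZY}_{\lambda}}
\newcommand{\rmj}{\backslash j}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short, Stability-free Proof of Coverage for\\
Differentially Private Lazy Predictive Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DP-Lazy prediction interval of Gao, Raskutti and Willett is built from one
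$(\epsilon,\delta)$-differentially private neural network and $n$ linearized
leave-one-out fits. Their main theorem gives coverage at least
$1-2\alpha-3\sqrt{2\eta+2\epsilon+\delta}$ for a widened interval, where $\eta$
is the parameter of a stability assumption. This paper gives a self-contained
proof of that theorem, consisting of one double count and one application of
the definition of differential privacy. The argument yields the stronger bound
$1-2\alpha e^{\epsilon}-\delta$ for all exchangeable data, with no stability
assumption and no widening.
\end{abstract}

\section{Introduction}

Leave-one-out residuals are a classical way to judge how far a prediction may
be from the truth when the distribution of the data is unknown
\citep{stone1974}. The jackknife+ of \citet{barber2021}, a close relative of
cross-conformal prediction \citep{vovk2015}, turns these residuals into an
interval with coverage at least $1-2\alpha$ for any symmetric learning
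algorithm. Its proof counts the outcomes of a tournament among the data points;
see \citet{gasparin2026} for a recent treatment through p*-values.

The jackknife+ requires $n$ training runs. To avoid this cost for neural
networks, \citet{gao2023} proposed DP-Lazy PI, which trains one network with
differential privacy (DP) and obtains all the leave-one-out models by
linearizing around it. They prove coverage by comparison with a reference
jackknife+ interval, built at a second level $\alpha'$ from $n$ separately
trained private networks. Besides the jackknife+ theorem, the comparison needs
a perturbation bound for quantiles, Markov's inequality, an out-of-sample
stability assumption, three lemmas that convert this assumption into in-sample
stability, and a choice of $\alpha'$.

A separate literature uses privacy to compare the probabilities of error events
directly, first in adaptive data analysis \citep{dwork2015,bassily2016} and then
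in post-selection inference \citep{rogers2016,zrnic2023}. The works closest to
ours are \citet{cho2026} and \citet{wu2026}, which compare a private model
trained on $n$ points with an oracle model trained on all $n+1$.
\citet[Theorem~1]{cho2026} transfer coverage in this way for prediction sets
computed from a private output and the test features. \citet{wu2026} calibrate
on the in-sample scores of a private model at the corrected level
$e^{-\epsilon}(\alpha-\delta)$.

Our purpose is to show that such a direct comparison can replace the whole
approximation argument of \citet{gao2023}. The observation is that the
tournament count holds for \emph{every} initialization shared by the
leave-one-out models, even one that depends on all the data. No two fitted
models therefore need to be close. We obtain coverage at least
$1-2\alpha e^{\epsilon}-\delta$, which implies their theorem. The count is due
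to \citet{barber2021}, and the privacy step is of the kind used in the works
just cited. What we add is their combination for DP-Lazy PI and the resulting
removal of the stability assumption, which to our knowledge are new. The proof
invokes no outside result, and in particular does not assume the jackknife+
theorem.

\section{Preliminaries}

Fix $\alpha\in(0,1)$ and write $[m]=\{1,\dots,m\}$. Given $n$ real numbers
$v_j$, let $Q_\alpha^+\{v_j\}$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest
of them, or $+\infty$ if this rank exceeds $n$. Let
$Q_\alpha^-\{v_j\}=-Q_\alpha^+\{-v_j\}$. Directly from this definition,
\begin{equation}\label{eq:quantile}
u>Q_\alpha^+\{v_j\}\quad\Longrightarrow\quad
u>v_j\ \text{ for at least $(1-\alpha)(n+1)$ indices $j$}.
\end{equation}

\subsection{Distribution-free Prediction Intervals}

Let $Z_i=(X_i,Y_i)\in\bbR^p\times\bbR$, $i\in[n+1]$, be exchangeable; this
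includes the i.i.d.\ case. The training set is $\cD=\{Z_1,\dots,Z_n\}$, and
$\cD_{\rmj}$ is $\cD$ without its $j$-th point. Data sets are unordered and may
contain repeated points (Remark~\ref{rem:order} covers ordered inputs). The
\emph{coverage} of an interval $\widehat C$ computed from $\cD$ is
$\bbP[Y_{n+1}\in\widehat C(X_{n+1})]$, where the probability is over all $n+1$
points and the randomness of training.

\paragraph{Summary of coverage guarantees}
Table~\ref{tab:summary} compares the bounds, and evaluates them at the
parameters used in the experiments of \citet{gao2023}.

\begin{table}[ht]
\centering
\small
\caption{Lower bounds on coverage. The last column is rounded and takes
$\alpha=0.1$, $\epsilon=0.01$, $\delta=10^{-3}$ and the most favorable case
$\eta\to0$.}
\label{tab:summary}
\smallskip
\begin{tabular}{llccc}
\toprule
Method & Analysis & Needs stability & Bound & Value\\
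\midrule
jackknife+ & \citet{barber2021} & no & $1-2\alpha$ & $0.800$\\
DP-Lazy PI & \citet{gao2023} & yes &
  $1-2\alpha-3\sqrt{2\eta+2\epsilon+\delta}$ & $0.365$\\
DP-Lazy PI & Theorem~\ref{thm:main} & no &
  $1-2\alpha e^{\epsilon}-\delta$ & $0.797$\\
\bottomrule
\end{tabular}
\end{table}

\section{Method and Algorithm}

This section recalls the procedure of \citet{gao2023}, which we analyze without
modification.

\subsection{Lazy Estimation}

Let $f(x;\theta)$ be a network with parameter
$\theta\in\Theta\subseteq\bbR^M$, let $\cL$ be a loss, and let $\lambda>0$. The
lazy estimate on a data set $d$ is a ridge fit of the network linearized at an
initialization $\theta$:
\[
\lazy(\theta;d)=\theta+\argmin_{\Delta\in\bbR^M}
\Bigg\{\sum_{(x,y)\in d}
\cL\big(y,\ f(x;\theta)+\Delta^\top\nabla_\theta f(x;\theta)\big)
+\lambda\|\Delta\|^2\Bigg\}.
\]
We use only that $\lazy(\theta;d)\in\Theta$ is a function of $\theta$ and the
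unordered data set $d$. As usual, all maps are taken to be measurable.

\subsection{Differential Privacy (DP) Initialization}

There are two standard meanings of \emph{adjacent} data sets: one is obtained
from the other by replacing a point, or by adding or removing a point. Our
proof works under either convention.

\begin{definition}[Differential privacy; see \citealp{dwork2014}]
Let $\epsilon,\delta\ge0$. A randomized algorithm $\cA$ with values in $\Theta$
is $(\epsilon,\delta)$-DP if
\begin{equation}\label{eq:dp}
\bbP[\cA(d)\in B]\le e^{\epsilon}\,\bbP[\cA(d')\in B]+\delta
\end{equation}
whenever $d,d'$ are adjacent and $B\subseteq\Theta$ is measurable.
\end{definition}

Inequality \eqref{eq:dp} also holds, trivially, when $d=d'$. The internal
randomness of $\cA$ is independent of the data. \citet{gao2023} take $\cA$ to
be DP-SGD \citep{abadi2016}, but any algorithm satisfying \eqref{eq:dp} will do.

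\subsection{Lazy Estimation with Differential Privacy}

DP-Lazy PI draws a single initialization
$\widehat\theta_n^{\mathrm{DP}}=\cA(\cD)$. For each $j\in[n]$ it computes
\[
\widetilde\theta_{n,\rmj}
=\lazy\big(\widehat\theta_n^{\mathrm{DP}};\cD_{\rmj}\big),
\qquad
R_j=\big|Y_j-f(X_j;\widetilde\theta_{n,\rmj})\big|.
\]
Given a relaxation parameter $\nu\ge0$, it returns
\begin{equation}\label{eq:interval}
\widehat C^{\nu}_{\alpha,n}(x)=
\Big[\,Q_\alpha^-\big\{f(x;\widetilde\theta_{n,\rmj})-R_j\big\}-\nu,\ \
Q_\alpha^+\big\{f(x;\widetilde\theta_{n,\rmj})+R_j\big\}+\nu\,\Big].
\end{equation}

\section{Coverage Guarantee}

\begin{theorem}\label{thm:main}
Suppose that $Z_1,\dots,Z_{n+1}$ are exchangeable and that $\cA$ is
$(\epsilon,\delta)$-DP. Then, for every $\nu\ge0$,
\begin{equation}\label{eq:strong}
\bbP\big[Y_{n+1}\in\widehat C^{\nu}_{\alpha,n}(X_{n+1})\big]
\ge 1-2\alpha e^{\epsilon}-\delta.
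\end{equation}
Consequently, for every $\nu\ge0$ and every $\eta\ge0$,
\begin{equation}\label{eq:original}
\bbP\big[Y_{n+1}\in\widehat C^{\nu}_{\alpha,n}(X_{n+1})\big]
\ge 1-2\alpha-3\sqrt{2\eta+2\epsilon+\delta}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~1 of \citet{gao2023} asserts \eqref{eq:original} for those $\nu,\eta>0$
that satisfy the stability condition
\[
\bbP\Big[\big|f(X_{n+1};\widetilde\theta_{n,\rmj})
-f(X_{n+1};\widetilde\theta_{\rmj,\rmj})\big|>\nu/2\Big]\le\eta,
\qquad
\widetilde\theta_{\rmj,\rmj}=\lazy\big(\cA(\cD_{\rmj});\cD_{\rmj}\big).
\]
Theorem~\ref{thm:main} thus contains their result and shows that the condition
can be dropped. It also covers $\nu=0$, the value used in their experiments.
\end{remark}

\subsection{Proof Overview of Theorem~\ref{thm:main}}

Fix the $n+1$ data points and let each one take a turn as the test point. For
any single initialization, a double count shows that at most a fraction
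$2\alpha$ of the turns end in a miss. The actual procedure draws its
initialization from a different law on each turn, because the training set
changes. However, all $n+1$ training sets are adjacent or equal to one common
data set. Privacy lets us draw the initialization from that data set on every
turn, which changes the bound $2\alpha$ to $2\alpha e^{\epsilon}+\delta$. By
exchangeability, the expected fraction of misses is the miscoverage
probability. Appendix~\ref{app:proof} gives the complete proof.

\section{Discussion and Limitations}

\citet{gao2023} list the need for stability among the limitations of their
method. Theorem~\ref{thm:main} removes it. The guarantee now involves only
parameters that the user chooses: for $\gamma\in(\delta,1)$, taking
$\alpha=e^{-\epsilon}(\gamma-\delta)/2$ gives coverage at least $1-\gamma$.
Linearization plays no part in the proof, so the same bound holds for any
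deterministic fine-tuning rule that ignores the order of the data, such as
full-batch gradient descent on the network itself.

The guarantee is marginal and says nothing about the width of the interval. It
is informative only when $2\alpha e^{\epsilon}+\delta<1$, and we do not claim
that its dependence on $(\epsilon,\delta)$ is optimal for DP-Lazy PI. It gives
no guarantee for the non-private variant, called lazy finetune by
\citet{gao2023}.

\appendix
\section{Appendix}

\subsection{Complete Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Put $N=n+1$ and fix nonrandom points $z_i=(x_i,y_i)$, $i\in[N]$. Let $d_i$ be
the data set obtained by omitting the $i$-th point, and let $d_{ij}=d_{ji}$ omit
both the $i$-th and the $j$-th. For $\theta\in\Theta$, set $r_{ii}(\theta)=0$
and define
\begin{align*}
r_{ij}(\theta)&=\big|y_i-f\big(x_i;\lazy(\theta;d_{ij})\big)\big|
\qquad(i\ne j),\\
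S(\theta)&=\big\{i\in[N]:\ r_{ij}(\theta)\le r_{ji}(\theta)
\text{ for at most $\alpha N$ indices } j\in[N]\big\}.
\end{align*}
In Steps 1 and 2, $\theta$ is arbitrary and we abbreviate these to $r_{ij}$ and
$S$.

\medskip\noindent
\textbf{Step 1. A missed point lies in $S(\theta)$.}
Form the interval \eqref{eq:interval} at $x_i$ from the training set $d_i$ and
the initialization $\theta$. For $j\ne i$, its leave-one-out residuals are
$r_{ji}$ and its leave-one-out predictions are
$m_j=f(x_i;\lazy(\theta;d_{ij}))$. If the interval misses $y_i$ then, as
$\nu\ge0$,
\[
y_i>Q_\alpha^+\{m_j+r_{ji}\}
\qquad\text{or}\qquad
-y_i>Q_\alpha^+\{-m_j+r_{ji}\}.
\]
In either case \eqref{eq:quantile} gives $r_{ij}=|y_i-m_j|>r_{ji}$ for at least
$(1-\alpha)N$ indices $j$. Hence $i\in S$.

\medskip\noindent
\textbf{Step 2. The set $S(\theta)$ has at most $2\alpha N$ elements.}
For all $i,j$, at least one of $r_{ij}\le r_{ji}$ and $r_{ji}\le r_{ij}$ holds.
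Summing over $i,j\in S$ gives
\[
|S|^2\ \le\ 2\sum_{i\in S}\sum_{j\in S}\one\{r_{ij}\le r_{ji}\}
\ \le\ 2\alpha N\,|S|.
\]

\medskip\noindent
\textbf{Step 3. Apply privacy and average.}
There is one data set $d_*$ that is adjacent or equal to every $d_i$: take
$d_*=d_N$ under the replacement convention, and $d_*=\{z_1,\dots,z_N\}$ under
the add/remove convention. Let $p_i=p_i(z_1,\dots,z_N)$ be the probability,
over the randomness of $\cA$ alone, that DP-Lazy PI trained on $d_i$ misses
$y_i$ at $x_i$. Since the points are fixed, $\{\theta:i\in S(\theta)\}$ is a
fixed subset of $\Theta$, to which \eqref{eq:dp} applies. Using Step~1, then
\eqref{eq:dp}, then Step~2,
\begin{equation}\label{eq:chain}
\sum_{i=1}^N p_i
\ \le\ \sum_{i=1}^N\bbP\big[i\in S(\cA(d_i))\big]
\ \le\ e^{\epsilon}\,\bbE\big|S(\cA(d_*))\big|+N\delta
\ \le\ N(2\alpha e^{\epsilon}+\delta).
\end{equation}
This holds for all $z_1,\dots,z_N$. By exchangeability, each
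$\bbE[p_i(Z_1,\dots,Z_N)]$ equals
$\bbP[Y_{n+1}\notin\widehat C^{\nu}_{\alpha,n}(X_{n+1})]$. Taking expectations
in \eqref{eq:chain} and dividing by $N$ proves \eqref{eq:strong}.

\medskip
To deduce \eqref{eq:original}, put $t=2\eta+2\epsilon+\delta$. The claim is
trivial unless $2\alpha<1$ and $t<1$. In that case $\epsilon<1/2$, so
$e^{\epsilon}\le1+2\epsilon$ and
\[
2\alpha e^{\epsilon}+\delta\ \le\ 2\alpha+2\epsilon+\delta
\ \le\ 2\alpha+t\ \le\ 2\alpha+3\sqrt t. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:order}
The same proof applies if $\cA$ reads an ordered list and depends on the order.
Under the add/remove convention, list $d_*$ and each $d_i$ by increasing index.
Under the replacement convention, let $d_*=d_N=(z_1,\dots,z_n)$, and for
$i\le n$ obtain $d_i$ by writing $z_N$ in position $i$. In both cases $d_i$ is
adjacent or equal to $d_*$, and $(d_i,z_i)$ is a fixed permutation of
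$(z_1,\dots,z_N)$. Step~3 needs nothing more.
\end{remark}

\end{document}
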